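# How Large Must the Minibatch Be? Rotation and Failure in Stochastic Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic *AppGrad* (Ma, Lu and Foster, 2015) computes the top $k$ canonical directions while whitening its iterate on the current minibatch only. A minibatch of size $m=O(k)$ was proposed to suffice. We study the scheme with $m$ fixed and an unlimited data stream. For $k\ge2$ and large $m$, an iterate started near the solution generically settles into a steady rotation, whose speed we compute from the fourth moments. The rotation acts as an imaginary ridge penalty and displaces the estimated subspace. On ill-conditioned data it can destroy the estimate. We construct one CCA problem, with $k=2$ and six features, and vary its condition number $\kappa$ by changing the units of two features. From a random start, the scheme captures almost none of the correlation if $m\lesssim\sqrt\kappa$, and almost all of it if $m\gtrsim\sqrt\kappa$. Finally, whitening by a Cholesky factor removes the bias exactly. It makes the true solution locally attracting at a minibatch size independent of the dimension and of $\kappa$.

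## 1 Introduction

### 1.1 Background

Let $x\in\mathbb R^{p_1}$ and $y\in\mathbb R^{p_2}$ be centered random vectors with covariances $S_x,S_y\succ0$ and cross-covariance $S_{xy}$. Put
$$\bar x=S_x^{-1/2}x,\qquad \bar y=S_y^{-1/2}y,\qquad T=\mathbb E\,\bar x\bar y^\top .$$
The singular values $\lambda_1\ge\lambda_2\ge\cdots$ of $T$, padded with zeros, are the canonical correlations. Let $U,V$ hold the leading $k$ singular vectors and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. Canonical Correlation Analysis (CCA) seeks the column spaces of $\Phi_k=S_x^{-1/2}U$ and $\Psi_k=S_y^{-1/2}V$. We write $\kappa$ for the condition number of $\mathrm{diag}(S_x,S_y)$.

**Definition 1.1** (Ma et al., 2015). The *proportion of correlations captured* (PCC) by a rank-$k$ pair $(\Phi,\Psi)$ is the sum of the canonical correlations between $\Phi^\top x$ and $\Psi^\top y$, divided by $\lambda_1+\dots+\lambda_k$.

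Algorithm 1 is the streaming form of their stochastic scheme.

> **Algorithm 1** (Stochastic *AppGrad*). Let $f(G)=G^{-1/2}$. At step $t$, form the second-moment matrices $\hat S_x,\hat S_y,\hat S_{xy}$ of $m$ fresh samples, and set
> $$\widetilde\Phi^{t+1}=\widetilde\Phi^t-\eta_t(\hat S_x\widetilde\Phi^t-\hat S_{xy}\Psi^t),\qquad \Phi^{t+1}=\widetilde\Phi^{t+1}f\big((\widetilde\Phi^{t+1})^\top\hat S_x\widetilde\Phi^{t+1}\big),$$
> $$\widetilde\Psi^{t+1}=\widetilde\Psi^t-\eta_t(\hat S_y\widetilde\Psi^t-\hat S_{xy}^\top\Phi^t),\qquad \Psi^{t+1}=\widetilde\Psi^{t+1}f\big((\widetilde\Psi^{t+1})^\top\hat S_y\widetilde\Psi^{t+1}\big).$$
> The initial pair $(\Phi^0,\Psi^0)$ is $(\widetilde\Phi^0,\widetilde\Psi^0)$ normalized with $S_x,S_y$.

Only $k\times k$ matrices are whitened, and Ma et al. argue from concentration that $m=O(k)$ is therefore enough. Their argument bounds the error of one step. That error has a nonzero mean, however, and it recurs at every step. Where does the scheme go in the long run, and what determines the minibatch size it needs?

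### 1.2 Related Work

Ma et al. (2015) prove local convergence of batch *AppGrad* for $k=1$, and test the stochastic version experimentally. Wang et al. (2015) independently propose a scheme with running covariance estimates. They find this memory important at small $m$, and attribute the benefit to reduced variance. Wang et al. (2016b) note that minibatch normalization adds noise and that these stochastic schemes lack a convergence analysis. Wang et al. (2016a) study a different bias, that of the gradient of a minibatch CCA objective.

Later guarantees concern other updates, which do not invert the covariance of a small minibatch (Ge et al., 2016; Allen-Zhu and Li, 2017; Arora et al., 2017; Bhatia et al., 2018; Gao et al., 2019; Li and Jordan, 2023; Chapman et al., 2024). We know of no earlier theorem on the limit of Algorithm 1.

For neural networks, Huang et al. (2018, 2020) compare whitening transforms empirically and find the symmetric square root the least noisy. Triangular normalization is standard in orthogonal iteration, and Lu and Foster (2014) use it for batch CCA. We borrow the ODE method (Benaïm, 1999), the principle that a perturbed symmetric flow may drift along its group orbits (Krupa, 1990), and an inverse moment bound of Mourtada (2022).

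### 1.3 Main Contribution

We prove three results.

1. **Rotation.** Whitening errors cannot bias a fixed point, but for $k\ge2$ they generically replace the fixed points by a rotating orbit. We compute its speed and the resulting bias, both of order $1/m$ (Theorem 2.1).
2. **A threshold at $m\asymp\sqrt\kappa$.** On an explicit family, randomly initialized stochastic *AppGrad* has PCC near zero below this threshold and near one above it (Theorem 3.1). This is our main result.
3. **An exact repair.** With Cholesky whitening, the true subspaces are stationary at finite $m$. They are locally attracting once $m$ exceeds $k$ times a factor depending only on the canonical correlations and on a regularity constant of the whitened data (Theorem 4.1).

Sections 2, 3 and 4 treat these in turn, and Section 5 lists what remains open. The longer proofs are in the supplementary material.

## 2 Stochastic *AppGrad*

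### 2.1 A Dynamical Perspective

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm.

**Assumption.** The vectors $\bar x,\bar y$ are bounded. Every projection $w$ of $\bar x$ or $\bar y$ on a unit vector satisfies $\mathbb Ew^4\le K$ and $\mathbb P(|w|\le s)\le Ks$ for all $s>0$.

Let $A=S_x^{1/2}\widetilde\Phi$, $B=S_y^{1/2}\widetilde\Psi$ and $z=(A,B)$. Let $\hat C_x,\hat C_y,\hat T$ be the minibatch second-moment matrices of $(\bar x,\bar y)$, and put
$$N_x(A)=\mathbb Ef(A^\top\hat C_xA),\qquad N_y(B)=\mathbb Ef(B^\top\hat C_yB).$$
The matrix $\Psi^t$ is whitened on one minibatch and then used on the next, independent one. The mean flow, defined on full-rank pairs, is therefore
$$\dot A=S_x\big(TBN_y(B)-A\big),\qquad \dot B=S_y\big(T^\top AN_x(A)-B\big).\tag{1}$$
The case $m=\infty$ is batch *AppGrad*. We always take $m\ge c_0k$, where $c_0$ is the absolute constant of Section 6.1.

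**Lemma 2.1.** *The map $N_x$ is $C^2$. As $m\to\infty$,*
$$N_x(A)=f(A^\top A)+m^{-1}N_x^1(A)+O(m^{-3/2})$$
*in $C^2$ on compact sets of full-rank matrices, for a smooth map $N_x^1$. The same holds for $N_y$.*

A *trap* is a compact set $\mathcal N$ of full-rank pairs such that solutions of (1) starting in $\mathcal N$ lie in its interior at all positive times. The phrase *for small steps* means: whenever $\sum\eta_t=\infty$ and $\sum\eta_t^2$ is below a positive threshold. The threshold may depend on the distribution, on $m$ and on the failure probability.

**Lemma 2.2.** *Suppose every solution of (1) starting in a compact set $\mathcal K_0$ reaches a trap $\mathcal N$. Start Algorithm 1 in $\mathcal K_0$. For small steps, with probability at least $1-\delta$, the iterates eventually remain in $\mathcal N$. On the same event they follow (1), over time windows of any fixed length, with error tending to zero.*

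One might expect the bias of $N_x$ and $N_y$ simply to move the fixed point to a wrong subspace. That cannot happen.

**Proposition 2.1.** *At any equilibrium of (1), the column spaces of $\widetilde\Phi$ and $\widetilde\Psi$ are spanned by exact canonical vectors.*

*Proof.* The equilibrium equations give $A=TT^\top AN_xN_y$, with $N_xN_y$ invertible. Hence the column space of $A$ is invariant under $TT^\top$. The argument for $B$ is the same. ∎

### 2.2 Rotating Solutions

The flow commutes with $z\mapsto zQ$ for orthogonal $Q$. For $m=\infty$, the whole orbit of $z_*=(U\Lambda,V\Lambda)$ consists of equilibria, so nothing opposes a small force along it.

Let $\xi=U^\top\bar x$ and $\upsilon=V^\top\bar y$ be the canonical variates. Define the skew-symmetric *torque* $\tau$ by
$$\tau_{ij}=\lambda_i\lambda_j(\lambda_i-\lambda_j)\sum_{l=1}^k\Big(1-\frac{\lambda_i\lambda_j}{(\lambda_i+\lambda_l)(\lambda_j+\lambda_l)}\Big)\,\mathbb E\big[\xi_i\xi_j\xi_l^2+\upsilon_i\upsilon_j\upsilon_l^2\big].\tag{2}$$
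Let $\Phi_\perp$ and $\Psi_\perp$ complete $\Phi_k$ and $\Psi_k$ to bases that are orthonormal for $S_x$ and $S_y$.

**Theorem 2.1.** *Assume $\lambda_k>\lambda_{k+1}$. For all large $m$, the flow (1) has a solution $z_me^{t\Omega_m}$, with $z_m=z_*+O(1/m)$ and $\Omega_m$ skew-symmetric. If Algorithm 1 starts near $z_*$, then for small steps it approaches the orbit $\{z_mQ:Q\in O(k)\}$ with probability at least $1-\delta$. Moreover:*

*(a) $m\Omega_m$ tends to the unique skew-symmetric solution $\Omega$ of*
$$G\Omega\Lambda+\Lambda\Omega G=\tau,\qquad G=\Lambda(\Phi_k^\top\Phi_k+\Psi_k^\top\Psi_k)\Lambda.\tag{3}$$
*If $\tau\neq0$, the iterates do not converge on the above event.*

*(b) The principal angles between the limiting subspaces and the canonical subspaces have Euclidean norm $(b_*+o(1))/m$. The constant $b_*$ vanishes exactly when $\Phi_\perp^\top\Phi_k\Lambda\Omega=0$ and $\Psi_\perp^\top\Psi_k\Lambda\Omega=0$. It satisfies $b_*\le C\sqrt\kappa$, where $C$ depends only on $k,K,\lambda_k,\lambda_{k+1}$.*

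**Remark 2.1.** For $k\ge2$ and $\lambda_1>\lambda_2$, the equation $\tau_{12}=0$ is a nontrivial linear condition on the fourth moments. Gaussian moments satisfy it, but generic ones do not. Fix a whitened law with $\tau\ne0$ and $p_1>k$. The matrix $\Omega$ depends on $S_x^{-1}$ only through the block $U^\top S_x^{-1}U$, while $\Phi_\perp^\top\Phi_k$ is the off-diagonal block. Thus $b_*>0$ for almost every $S_x$, and decreasing the step size does not remove the bias.

## 3 Ill-Conditioned Data

In the original coordinates, a rotating solution satisfies
$$S_x\widetilde\Phi+\widetilde\Phi\,\Omega_m=S_{xy}\widetilde\Psi N_y .$$
On an eigenvector of $\Omega_m$ with eigenvalue $i\omega$, this is a regression with $S_x$ replaced by $S_x+i\omega I$. Features with variance far below $|\omega|$ are suppressed, because their target turns before they can fit it. The next theorem shows that this can last forever, even when those features carry nearly all of the correlation.

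We use the initialization of Ma et al.: $\Phi^0$ and $\Psi^0$ are normalized standard Gaussian matrices. We take $(\widetilde\Phi^0,\widetilde\Psi^0)=(\Phi^0,\Psi^0)$.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are constants $L,c,C>0$ and a law of $(\bar x,\bar y)\in\mathbb R^4\times\mathbb R^2$, with bounded support, bounded density and $\lambda_1,\lambda_2\in[0.4,0.6]$, for which the following holds. Let $k=2$, $\kappa\ge C$ and*
$$S_x=\mathrm{diag}(L,\,L,\,L/\kappa,\,L/\kappa),\qquad S_y=I .$$
*For small steps, with probability at least $1-\delta$:*

*(a) if $C\le m\le c\sqrt\kappa$, then $\mathrm{PCC}\le\delta$ at all sufficiently late iterations;*

*(b) if $C\sqrt\kappa\le m\le\infty$, then $\mathrm{PCC}\ge1-\delta$ at all sufficiently late iterations.*

**Remark 3.1.** The whitened law does not depend on $\kappa$. Hence no minibatch size that depends only on the rank, the dimensions, the canonical correlations and the whitened tails can be sufficient. Part (b) includes batch *AppGrad*, so the failure is caused by minibatching. The theorem also holds when minibatches are drawn from a large fixed data set (Section 6.3).

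**Remark 3.2.** The exponent has a simple heuristic explanation. A feature of variance $\mu$ follows a rotation of speed $\omega$ with amplitude about $\mu/\omega$, and brakes the rotation by a proportional amount. The balance $\omega\approx1/m-\mu/\omega$ has a solution only if $m\lesssim\mu^{-1/2}$.

## 4 Triangular *AppGrad*

The rotation is possible because $f(G)=G^{-1/2}$ prefers no basis. *Triangular AppGrad* is Algorithm 1 with
$$f(G)=R^{-1},\qquad G=R^\top R,$$
where $R$ is upper triangular with positive diagonal. The cost per step has the same order as before. Lemmas 2.1 and 2.2 are proved below for both choices of $f$.

**Proposition 4.1.** *Assume $\lambda_k>0$. Let $\Gamma_x=N_x(U)$ and $\Gamma_y=N_y(V)$. For every $m\ge c_0k$, the pair $(U\Lambda\Gamma_y,\,V\Lambda\Gamma_x)$ is an equilibrium of the triangular flow. For each $j\le k$, its first $j$ columns give the exact top-$j$ canonical subspaces.*

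*Proof.* The matrices $\Gamma_x,\Gamma_y$ are upper triangular with positive diagonal. For any such matrix $R$ we have $f(R^\top GR)=R^{-1}f(G)$, so $VR\,N_y(VR)=V\Gamma_y$. Therefore $TBN_y(B)=U\Lambda\Gamma_y=A$. The other equation is symmetric. ∎

**Theorem 4.1.** *Assume $\lambda_1>\dots>\lambda_{k+1}$. There is a constant $C_K$, depending only on $K$, such that if*
$$m\ \ge\ C_K\,k\,\max_{j\le k}\frac{\lambda_1^2}{\lambda_j(\lambda_j-\lambda_{j+1})},$$
*then this equilibrium is exponentially stable for every $S_x$ and $S_y$. If triangular AppGrad starts near it, then for small steps $z_t$ converges to it with probability at least $1-\delta$.*

**Remark 4.1.** For $k=1$ the two normalizations coincide. The original algorithm is thus locally consistent at fixed $m$ in rank one, and generically inconsistent from rank two on.

## 5 Conclusions and Future Work

Accurate whitening at each step does not guarantee an accurate limit. With the symmetric square root, the errors accumulate as a rotation, and overcoming it can require a minibatch of order $\sqrt\kappa$. With a Cholesky factor, the same errors only change the basis of the limiting subspace.

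Theorems 2.1 and 4.1 are local, and their neighborhoods may depend on $\kappa$. Theorem 3.1 is sharp on its family, but we do not claim that $m\gg\sqrt\kappa$ suffices from a random start on all data. Finite-time rates, repeated canonical correlations in Theorem 4.1, and the running covariance estimates of Wang et al. (2015) remain to be studied.

# Supplementary Material

## 6 Proofs

### 6.1 Preliminaries

We use the following case of Mourtada (2022, Theorem 4 and Corollary 4).

> There is an absolute constant $c_0$ with the following property. Suppose an isotropic vector in $\mathbb R^d$ satisfies $\mathbb P(|w|\le s)\le Ks$ for all its unit projections $w$. If $m\ge c_0d$, its sample second-moment matrix $\hat C$ satisfies $\mathbb E\|\hat C^{-1}\|^5\le C_K$.

Put $\chi(A)=\max\{1,\|(A^\top\hat C_xA)^{-1}\|^{1/2}\}$. Apply the bound to the projection of $\bar x$ on the column space of $A$. It gives $\mathbb E\chi(A)^{10}\le C$, uniformly on compact sets of full-rank matrices. For either $f$, the derivatives of order $j\le2$ of $A\mapsto f(A^\top\hat C_xA)$ are $O(\chi^{2j+1})$ on such sets.

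Time derivatives of norms and maxima are upper right derivatives.

*Proof of Lemma 2.1.* Along a segment of full-rank matrices, $1/\chi$ is Lipschitz and $\int\chi^{10}<\infty$ almost surely. So $\chi$ is almost surely finite on the whole segment. The fundamental theorem of calculus and Fubini's theorem then allow two differentiations under the expectation. The random derivatives are bounded in $L^2$, so their expectations are continuous.

The event $\|\hat C_x-I\|>1/2$ has exponentially small probability, and its contribution is negligible by Cauchy–Schwarz. On its complement, expand the function and its first two $A$-derivatives in $\hat C_x-I$. This matrix has mean zero, covariance proportional to $1/m$, and third absolute moment $O(m^{-3/2})$. ∎

*Proof of Lemma 2.2.* Let $F$ be the vector field of (1) and $\varphi$ its flow. By compactness, there is $h>0$ with $\varphi_s(\mathcal K_0\cup\mathcal N)\subset\operatorname{int}\mathcal N$ for all $s\ge h$. Let $\mathcal K$ be a compact neighborhood of all these trajectories, consisting of full-rank pairs. Write $\eta^2=\sum\eta_t^2\le1$.

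Let $\chi_t$ be the larger of $\chi(A_t)$ and its analogue for $B_t$, computed on minibatch $t$, and set $\chi_{-1}=1$. Since $z_t$ is independent of that minibatch, $\chi_t$ has bounded conditional tenth moment when $z_t\in\mathcal K$.

Stop at the first time $\sigma$ at which $z_\sigma\notin\mathcal K$ or $\eta_{\sigma-1}\chi_{\sigma-1}\chi_{\sigma-2}>c$, where $c$ is small. By Markov's inequality and a union bound, the second cause has probability $O(\eta^2)$.

For $t<\sigma$, the normalized iterates are $O(\chi_{t-1})$ and $|z_{t+1}-z_t|\le C\eta_t\chi_{t-1}$. This follows by induction. If $t+1<\sigma$, the step is at most $Cc/\chi_t$, so $\chi$ stays below $2\chi_t$ along it.

Put $\hat B_t=S_y^{1/2}\Psi^t$. For $1\le t<\sigma$, the update direction $\hat T^t\hat B_t-\hat C_x^tA_t$ therefore differs from $TB_tN_y(B_t)-A_t$ by
$$\big[(\hat T^t-T)\hat B_t-(\hat C_x^t-I)A_t\big]+TB_{t-1}\big[f(B_{t-1}^\top\hat C_y^{t-1}B_{t-1})-N_y(B_{t-1})\big]+O(\eta_{t-1}\chi_{t-1}^3\chi_{t-2}).$$
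At $t=0$ the difference is bounded. The first two terms are martingale differences, for minibatches $t$ and $t-1$ respectively, with bounded second moments once stopped. The other view is treated in the same way.

Let $e_t=z_t-z_0-\sum_{s<t}\eta_sF(z_s)$. Doob's inequality and $\sum\eta_t\eta_{t-1}\le\eta^2$ give $\mathbb E\sup_{t\le\sigma}|e_t|\le C\eta$. Also, $e_t$ converges almost surely on $\{\sigma=\infty\}$.

Divide the iterations into windows of total step length between $h$ and $h+1$. Suppose $\eta$ is small and $e_t$ varies little over any two consecutive windows. Gronwall's inequality then keeps the iterates in those two windows close to the solution started at their beginning. The set $\varphi_{[h,2h+2]}(\mathcal K_0\cup\mathcal N)$ is compact in $\operatorname{int}\mathcal N$. By induction, the iterates never leave $\mathcal K$, and they lie in $\mathcal N$ after the first window. Since $e_t$ converges and $\eta_t\to0$, the Gronwall error over any fixed length tends to zero. ∎

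In particular, if the flow on $\mathcal N$ converges uniformly to a compact set, the iterates approach that set.

### 6.2 Proof of Theorem 2.1

**The batch linearization.** Give pairs the inner product
$$\langle z,z'\rangle_\Lambda=\operatorname{tr}\big((A^\top A'+B^\top B')\Lambda\big).$$
The operator $\mathcal Sz=(S_xA,S_yB)$ is self-adjoint and positive for it. Write the Jacobian of the batch flow at $z_*$ as $-\mathcal S\mathcal H$.

Split a perturbation as $(UE+A_\perp,\,VE'+B_\perp)$, with $U^\top A_\perp=0$ and $V^\top B_\perp=0$. The derivative of $B(B^\top B)^{-1/2}$ at $V\Lambda$ is
$$V\Theta(E')+B_\perp\Lambda^{-1},\qquad \Theta(E)_{ij}=\frac{E_{ij}-E_{ji}}{\lambda_i+\lambda_j}.$$
Thus $\mathcal H$ acts separately on the two parts:
$$(E,E')\mapsto\big(E-\Lambda\Theta(E'),\ E'-\Lambda\Theta(E)\big),$$
$$(A_\perp,B_\perp)\mapsto\big(A_\perp-TB_\perp\Lambda^{-1},\ B_\perp-T^\top A_\perp\Lambda^{-1}\big).$$

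The matrix $E-\Lambda\Theta(E)$ is symmetric, and $\Lambda\Theta\Lambda$ is skew for every skew $\Theta$. So $E\mapsto\Lambda\Theta(E)$ is the $\Lambda$-orthogonal projection onto $\{\Lambda\Theta:\Theta\text{ skew}\}$. The second map acts on each column by a symmetric matrix with eigenvalues at least $1-\lambda_{k+1}/\lambda_k$. Hence $\mathcal H$ is self-adjoint and positive semidefinite. Its kernel is $\{z_*\Theta:\Theta\text{ skew}\}$, the tangent space of the orbit.

**The rotating solution.** The group $O(k)$ acts freely on full-rank pairs, so (1) induces a flow on the quotient manifold. The operator $\mathcal S\mathcal H$ is similar to $\mathcal S^{1/2}\mathcal H\mathcal S^{1/2}$. The class of $z_*$ is therefore a hyperbolic sink for $m=\infty$.

By Lemma 2.1 and the implicit function theorem, the sink persists for large $m$, moves by $O(1/m)$, and attracts a fixed neighborhood. Choose a representative $z_m=z_*+O(1/m)$. The field at $z_m$ is tangent to its orbit, so it equals $z_m\Omega_m$ with $\Omega_m$ skew and $O(1/m)$. A sublevel set of a quadratic Lyapunov function on the quotient lifts to a trap, and Lemma 2.2 applies. By that lemma, a limit of the iterates would be an equilibrium. The orbit contains none if $\Omega_m\ne0$.

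**The speed.** By Lemma 2.1, any rotating solution with $z_m-z_*$ and $\Omega_m$ of order $1/m$ satisfies
$$\mathcal S^{-1}z_*\Omega_m+\mathcal H(z_m-z_*)=g/m+O(m^{-3/2}),\qquad g=(U\Lambda^2N_y^1,\ V\Lambda^2N_x^1).\tag{4}$$
Here $N_x^1,N_y^1$ are evaluated at $z_*$. Pair (4) with $z_*\Theta$, which removes the $\mathcal H$ term:
$$\operatorname{tr}\big(\Theta^\top G(m\Omega_m)\Lambda\big)=\operatorname{tr}\big(\Theta^\top\Lambda^3(N_x^1+N_y^1)\Lambda\big)+o(1).$$
The left side is a positive definite bilinear form on skew matrices. So $m\Omega_m$ converges to the unique solution of (3), with
$$\tau_{ij}=\lambda_i\lambda_j(\lambda_i^2-\lambda_j^2)(N_x^1+N_y^1)_{ij}.$$

It remains to identify this with (2). We have $N_x(U\Lambda)=\mathbb Ef(\Lambda^2+\Lambda\Delta\Lambda)$, where $\Delta=U^\top\hat C_xU-I$. By the Daleckii–Krein formula, the quadratic term has entries
$$\sum_l f[\lambda_i^2,\lambda_l^2,\lambda_j^2]\,\lambda_i\lambda_l^2\lambda_j\,\Delta_{il}\Delta_{lj}.$$
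The second divided difference of $s^{-1/2}$ is
$$f[a^2,b^2,c^2]=\frac{a+b+c}{abc(a+b)(b+c)(a+c)}.$$
Also $m\,\mathbb E\Delta_{il}\Delta_{lj}=\mathbb E\xi_i\xi_j\xi_l^2-\mathbf 1_{i=l=j}$. Substituting gives (2), and shows that $g$ is bounded in terms of $k$ and $K$.

**The bias.** The pair $g$ has no perpendicular part, so (4) gives
$$m\,\mathcal H(z_m)_\perp\to-(\mathcal S^{-1}z_*\Omega)_\perp .$$
In orthonormal coordinates, the right side is $-(\Phi_\perp^\top\Phi_k\Lambda\Omega,\ \Psi_\perp^\top\Psi_k\Lambda\Omega)$. The operator $\mathcal H$ is invertible on perpendicular parts, and the norm of the principal angles is $|(z_m)_\perp\Lambda^{-1}|+o(1/m)$. This proves the criterion for $b_*=0$.

For the bound, put $w=z_*\Omega$. Then $\langle w,\mathcal S^{-1}w\rangle_\Lambda=\langle w,g\rangle_\Lambda$. Cauchy–Schwarz gives $\langle w,\mathcal S^{-1}w\rangle_\Lambda\le\langle g,\mathcal Sg\rangle_\Lambda$, and hence $|\mathcal S^{-1}w|_\Lambda\le\sqrt\kappa\,|g|_\Lambda$. ∎

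### 6.3 Proof of Theorem 3.1

**The distribution.** For a small $\nu\in(0,1/5]$, set
$$a=\delta/2,\qquad b=\sqrt{1-a^2},\qquad D=\mathrm{diag}(d_1,d_2)=\tfrac12\mathrm{diag}(1+\nu,1-\nu),\qquad T=\begin{pmatrix}aD\\ bD\end{pmatrix}.$$
Let $s_1,\dots,s_6$ be independent and symmetric with unit variance, with $s_1$ triangular and the others uniform. Put
$$\bar x=\Big(\frac{s_1+s_2}{\sqrt2},\frac{s_1-s_2}{\sqrt2},s_3,s_4\Big)^\top,\qquad \bar y=T^\top\bar x+(I-D^2)^{1/2}(s_5,s_6)^\top .$$
Both vectors are isotropic, their cross-covariance is $T$, and $\Lambda=D$. The support and density are bounded, so the Assumption holds. Since $\mathbb Es_1^4-\mathbb Es_2^4=3/5$, for $\{i,j\}=\{1,2\}$ we have
$$\mathbb E\bar x_i^3\bar x_j=\tfrac3{20}>0,\qquad \mathbb E\bar y_i^3\bar y_j=\tfrac3{20}a^4d_i^3d_j>0.\tag{5}$$

Write $\varepsilon=1/m$ and $\mu=L/\kappa$. The parameters are chosen in this order:

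1. small $r$ and $\nu$;
2. small $\gamma$;
3. large $L$;
4. lower bounds on $m$ and $\kappa$, which make $\varepsilon\le1/L$ and make $\varepsilon,\mu$ as small as needed.

In the estimates below, $c$, $C$ and $O(\cdot)$ depend only on $\delta,r,\nu$.

**Rotating coordinates.** Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and let $X^\circ$ be the symmetric traceless part of a $2\times2$ matrix $X$. Then $\langle X,XJ\rangle=0$ and $(XJ)^\circ=X^\circ J$. Write
$$B=HQ,\qquad A=\begin{pmatrix}aD\rho\\ bD\zeta\end{pmatrix}Q,\qquad H\succ0,\quad Q\in O(2),\quad \dot Q=\omega JQ .$$
For $\rho$ near $I$, the PCC is continuous in $(\rho,\zeta)$. It equals $a$ when $\zeta=0$, and $1$ when $\rho=\zeta=I$. Define
$$P(H)=HN_y(H),\qquad M(\rho,\zeta)=D^2(a^2\rho+b^2\zeta)\,N_x\!\begin{pmatrix}aD\rho\\ bD\zeta\end{pmatrix}.$$
The flow (1) becomes
$$\begin{aligned}\dot\rho&=L(P-\rho)-\omega\rho J, &\qquad \dot H&=M-H-\omega HJ,\\ \dot\zeta&=\mu(P-\zeta)-\omega\zeta J, &\qquad \omega&=\langle M,J\rangle/\operatorname{tr}H.\end{aligned}\tag{6}$$
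The formula for $\omega$ expresses that $\dot H$ is symmetric. By Lemma 2.1, $P=I+O(\varepsilon)$ in $C^2$ on compact sets of positive definite matrices. Also $P(sH)=P(H)$ for $s>0$.

**Step 1: confinement.** Let $\mathcal Z=\{\zeta:|\zeta-I|^2\le2+r,\ |\zeta^\circ|\le r\}$. If $r,\nu$ are small and $m$ is large, then for $|\rho-I|\le r$ and $\zeta\in\mathcal Z$,
$$a^2/4\le\operatorname{tr}M\le2,\qquad |M^\circ|\le a^2/32,\tag{7}$$
$$\langle M,J\rangle=q\,\langle\zeta,J\rangle+O\big(|\rho-I|+|\zeta^\circ|+\varepsilon\big),\qquad c\le q\le C.\tag{8}$$

To see this, first take $r=\nu=\varepsilon=0$. Then $\zeta=\zeta_1I+\zeta_2J$ with $(\zeta_1-1)^2+\zeta_2^2\le1$, and
$$M=\frac{a^2I+b^2\zeta}{2\sqrt{a^2+b^2(\zeta_1^2+\zeta_2^2)}}.$$
Here $\operatorname{tr}M\in[a^2/2,1]$, $M^\circ=0$ and $q\ge b^2/4$. Continuity gives (7).

Next take general $\nu$, with $\varepsilon=0$, $\rho=I$ and $\zeta^\circ=0$. The smooth function $\langle M,J\rangle$ vanishes at $\zeta_2=0$, where all the matrices are diagonal. Its quotient $q$ by $\langle\zeta,J\rangle=2\zeta_2$ is therefore continuous, and stays positive for small $r,\nu$. Lipschitz continuity of $M$ and Lemma 2.1 give (8).

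Let $\mathcal R$ be the convex compact set
$$|\rho-I|\le r,\qquad a^2/8\le\operatorname{tr}H\le3,\qquad |H^\circ|\le a^2/16 .$$
On $\mathcal R$ we have $H\succeq cI$. If also $\zeta\in\mathcal Z$, then $|\omega|\le C$ and
$$\tfrac d{dt}|\rho-I|\le-L|\rho-I|+C,\qquad \tfrac d{dt}\operatorname{tr}H=\operatorname{tr}M-\operatorname{tr}H,\qquad \tfrac d{dt}|H^\circ|\le|M^\circ|-|H^\circ| .$$
By (7), for large $L$ the flow points strictly into $\mathcal R$ as long as $\zeta\in\mathcal Z$.

**Step 2: the random start.** Initially $B$ is orthogonal, and by equivariance we may take $B=I$ in the flow. Also
$$A=\begin{pmatrix}Z_1\\ \kappa^{-1/2}Z_2\end{pmatrix}\big(Z_1^\top Z_1+\kappa^{-1}Z_2^\top Z_2\big)^{-1/2},$$
with $Z_1,Z_2$ standard Gaussian. With probability at least $1-\delta/2$, the lower block of $A$ has its singular values in $[c\kappa^{-1/2},C\kappa^{-1/2}]$. Let $\mathcal K_0$ be the compact set of orthonormal pairs with this property.

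Run (1) until $t_0=L^{-1/2}$. For every full-rank $A$ we have $|AN_x(A)|\le\sqrt2\,\mathbb E\|\hat C_x^{-1/2}\|\le C$. So $B$ and $BN_y(B)$ remain $I+O(L^{-1/2})$. The lower block of $A$ moves by $O(\mu t_0)=O(\sqrt\mu\,\kappa^{-1/2})$, so $A$ keeps full rank. The upper block relaxes at rate $L$ toward $aD+O(L^{-1/2})$. At time $t_0$, therefore,
$$\rho=I+O(L^{-1/2}),\qquad H=I+O(L^{-1/2}),\qquad \zeta=O(\kappa^{-1/2}).\tag{9}$$
In particular $(\rho,H)\in\mathcal R$ and $\zeta\in\mathcal Z$. By Lemma 2.2, it now suffices to lead these solutions into a trap with the claimed PCC.

**Step 3: large minibatches.** On $\mathcal R\times\mathcal Z$, equations (6) and Young's inequality give
$$\begin{aligned}\tfrac d{dt}|\zeta-I|^2&\le-\mu|\zeta-I|^2+C\mu\varepsilon^2-2\omega\langle\zeta,J\rangle,\\ \tfrac d{dt}|\rho-I|^2&\le-L|\rho-I|^2+CL\varepsilon^2+C\omega^2/L,\\ \tfrac d{dt}|\zeta^\circ|^2&\le-\mu|\zeta^\circ|^2+C\mu\varepsilon^2.\end{aligned}$$
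By (8) and $\langle M,J\rangle=\omega\operatorname{tr}H$, there is $C_1\ge1$ with
$$-2\omega\langle\zeta,J\rangle\le-c\omega^2+C_1\big(|\rho-I|^2+|\zeta^\circ|^2+\varepsilon^2\big).$$
Put $W=|\zeta-I|^2+|\rho-I|^2+2C_1|\zeta^\circ|^2/\mu$. For large $L$ we obtain
$$\dot W\le-\tfrac\mu2W+CL\varepsilon^2=-\tfrac\mu2\big(W-2C\kappa/m^2\big).$$

By (9), $W(t_0)\le2+O(L^{-1/2})\le2+r/2$. For small $\mu$, this bound on $W$ places $\zeta$ in the interior of $\mathcal Z$. Choose $\delta'\in(0,1)$ so that $W\le\delta'$ implies $\mathrm{PCC}\ge1-\delta/2$. If $2C\kappa/m^2\le\delta'/2$, the set $\{W\le\delta',\ (\rho,H)\in\mathcal R\}$ is a trap, and the solution reaches it. This proves (b).

**Step 4: the steady rotation.** For (a), assume $\mu\le\gamma^3\varepsilon^2$, that is, $m\le(\gamma^3\kappa/L)^{1/2}$. For frozen $\zeta$, a steady state $(\bar\rho,\bar H,\bar\omega)$ of the other variables solves
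$$M(\bar\rho,\zeta)=\bar H(I+\bar\omega J),\qquad \bar\rho\,(I+\bar\omega J/L)=P(\bar H).\tag{10}$$
When $\zeta=0$ and $\varepsilon=0$, the triple $(I,aD,0)$ is a solution for every $L$. Eliminate $\bar\rho$. At $1/L=0$ the Jacobian is, up to sign, the invertible map $(H',\omega')\mapsto H'+a\omega'DJ$.

The implicit function theorem thus solves (10) on a fixed ball of $\zeta$. The solution has uniformly bounded first and second derivatives in $\zeta$. Its value $(\rho_0,H_0,\omega_0)$ at $\zeta=0$ is $(I,aD,0)+O(\varepsilon)$.

Let $P_0=P(H_0)$, and let the linear functional $\alpha$ be the derivative of $\bar\omega$ at $0$. We claim that
$$c\varepsilon\le|\omega_0|\le C\varepsilon,\qquad \alpha_0:=\alpha(P_0J)\ge c,\qquad \alpha(P_0)=O(\varepsilon/L).\tag{11}$$

For the first claim, $(\rho_0,H_0,\omega_0)$ describes a rotating solution of the problem with $x_3,x_4$ deleted. That problem has $\Lambda=aD$ and $G=(1+1/L)a^2D^2$. Its torque is nonzero by (2), (5) and $\nu>0$. The calculation following (4) shows that $m\omega_0$ tends to a nonzero constant divided by $1+1/L$.

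For the second claim, $N_x$ is even in $\zeta$, because $(\bar x_3,\bar x_4)$ is symmetric and independent of $(\bar x_1,\bar x_2)$. So its $\zeta$-derivative vanishes at $\zeta=0$. At $\varepsilon=1/L=0$ this gives
$$\alpha(J)=\frac{b^2}{a^2}\langle D^2JD^{-1},J\rangle=\frac{b^2}{a^2}\Big(\frac{d_1^2}{d_2}+\frac{d_2^2}{d_1}\Big)>0,$$
and the claim follows by continuity.

For the third claim, evenness gives the exact identity $\partial_\zeta M(\rho_0,0)[\rho_0]=(b^2/a^2)M(\rho_0,0)$. Recall that $P$ is scale invariant. The linearization of (10) in the direction $\zeta=\rho_0$ is therefore solved by $H'=(b^2/a^2)H_0$, $\rho'=0$, $\omega'=0$. Thus $\alpha(\rho_0)=0$. Now use $P_0=\rho_0+(\omega_0/L)\rho_0J$.

Introduce the linear coordinates
$$u=\alpha(\zeta),\qquad v=\alpha(\zeta J),\qquad w=(P_0^{-1}\zeta)^\circ .$$
If $w=0$, then $\zeta=P_0(\zeta_1I+\zeta_2J)$ and $u^2+v^2\ge\alpha_0^2(\zeta_1^2+\zeta_2^2)$. Hence $|\zeta|\le C(|u|+|v|+|w|)$ for all $\zeta$. Let
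$$\mathcal U=\{\zeta:\ u^2+v^2\le4\gamma^2\varepsilon^2,\ |w|\le\gamma\varepsilon\}.$$
On $\mathcal U$ we have $|\zeta|\le C\gamma\varepsilon$, $\zeta\in\mathcal Z$ and $|\bar\omega(\zeta)|\le C\varepsilon$. For small $\gamma$ we also have $|u|\le|\omega_0|/2$.

**Step 5: the fast variables follow their steady state.** Work on $\mathcal R\times\mathcal U$, and put
$$e_\rho=\rho-\bar\rho(\zeta),\quad e_H=H-\bar H(\zeta),\quad e_\omega=\omega-\bar\omega(\zeta),\quad \ell=\max\{\sqrt L\,|e_\rho|,\ |e_H|\}.$$
The identity
$$e_\omega\operatorname{tr}H=\langle M(\rho,\zeta)-M(\bar\rho,\zeta),J\rangle-\bar\omega\operatorname{tr}e_H$$
gives $|e_\omega|\le C\ell/\sqrt L$. It follows that $|\dot\zeta|\le C\mu+|\omega||\zeta|\le C(\gamma\varepsilon^2+\ell/\sqrt L)$.

Subtract (10) from (6). The terms $\omega e_\rho J$ and $\omega e_HJ$ do not change norms, so
$$\begin{aligned}\tfrac d{dt}|e_\rho|&\le-L|e_\rho|+C\big(L\varepsilon|e_H|+|e_\omega|+|\dot\zeta|\big)\le-L|e_\rho|+C(\ell+\gamma\varepsilon^2),\\ \tfrac d{dt}|e_H|&\le-|e_H|+C\big(|e_\rho|+|e_\omega|+|\dot\zeta|\big)\le-|e_H|+C(\ell/\sqrt L+\gamma\varepsilon^2).\end{aligned}$$
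Consider whichever term attains the maximum in $\ell$. There is a constant $C_2$ such that, for large $L$,
$$\dot\ell\le-\ell/2\qquad\text{whenever }\ \ell\ge C_2\gamma\varepsilon^2.\tag{12}$$

**Step 6: the low-variance features are never learned.** Suppose also that $\ell\le C_2\gamma\varepsilon^2$. Then
$$|P-P_0|\le C\varepsilon|H-H_0|\le C\varepsilon^2,\qquad \omega=\omega_0+u+O\big(\gamma\varepsilon^2(L^{-1/2}+\gamma)\big).\tag{13}$$
By (6) and (11),
$$\dot u=-\mu u-\omega v+O(\mu\varepsilon/L),\qquad \dot v=\mu\alpha_0-\mu v+\omega u+O(\mu\varepsilon/L),$$
$$\tfrac d{dt}|w|\le\mu\,(C\varepsilon^2-|w|).\tag{14}$$

The term $\mu\alpha_0$ is the pull toward the true solution. To cancel it, define
$$\mathcal E=\tfrac12(u^2+v^2)+\mu\alpha_0\log(1+u/\omega_0).$$
The two parts have derivatives governed by
$$\tfrac d{dt}\tfrac12(u^2+v^2)=-\mu(u^2+v^2)+\mu\alpha_0v+O(\mu\gamma\varepsilon^2/L),$$
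$$\frac{\dot u}{\omega_0+u}=-\frac{\omega v}{\omega_0+u}+O(\mu)=-v+O\big(\gamma^2\varepsilon^2(L^{-1/2}+\gamma)\big).$$
The second line uses (13), $|\omega_0+u|\ge c\varepsilon$ and $\mu\le\gamma^3\varepsilon^2$. The terms $\pm\mu\alpha_0v$ cancel, leaving
$$\dot{\mathcal E}\le\mu\Big[-(u^2+v^2)+C\gamma^2\varepsilon^2\Big(\gamma+\frac1{\sqrt L}+\frac1{\gamma L}\Big)\Big].\tag{15}$$

Let $\mathcal N$ be the subset of $\mathcal R\times\mathcal U$ on which $\ell\le C_2\gamma\varepsilon^2$ and $\mathcal E\le\gamma^2\varepsilon^2/2$, with $Q$ arbitrary. Note that $|\mathcal E-\frac12(u^2+v^2)|\le C\gamma^3\varepsilon^2$. Take $\gamma$ small, then $L$ large, then $m$ large. We check each part of the boundary.

- The constraint $u^2+v^2\le4\gamma^2\varepsilon^2$ is never active on $\mathcal N$.
- Where $\mathcal E=\gamma^2\varepsilon^2/2$, we have $u^2+v^2\ge\gamma^2\varepsilon^2/2$, so $\dot{\mathcal E}<0$ by (15).
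- On the remaining faces, the flow points strictly inward by (12), (14) and Step 1.

So $\mathcal N$ is a trap.

It remains to enter it. On $\mathcal R$ we have $\frac d{dt}|\zeta|\le C\mu$. By (9), throughout $[t_0,t_0+8\log m]$,
$$|\zeta|\le C(\sqrt\mu+\mu\log m)\le C\gamma^{3/2}\varepsilon .$$
During this time $\zeta\in\mathcal U$ and $\mathcal E<\gamma^2\varepsilon^2/2$. Since $\ell(t_0)\le C\sqrt L$, inequality (12) brings $\ell$ down to $C_2\gamma\varepsilon^2$ within the same interval when $m$ is large. The solution therefore enters $\mathcal N$, where $\mathrm{PCC}=\delta/2+O(\varepsilon)<\delta$. This proves (a). ∎

**Fixed data sets.** Fix $\kappa$ and a finite $m$. Let the minibatches be random $m$-subsets of $n$ independent samples. The entries of the drift are then built from U-statistics. So are bounds on its Lipschitz constant and on the moments of $\chi$, since $\chi\le C(1+\|\hat C_x^{-1/2}\|+\|\hat C_y^{-1/2}\|)$ on $\mathcal K$.

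By the strong law for U-statistics, these bounds stay finite as $n\to\infty$, and the drift converges to $F$ uniformly on $\mathcal K$. The initial normalization and the sample PCC also converge. The window argument of Lemma 2.2 tolerates a small uniform error in the drift and in the starting point. Hence, for almost every sample sequence, Theorem 3.1 holds for all large $n$.

### 6.4 Proof of Theorem 4.1

Triangular normalization is Gram–Schmidt in the minibatch inner product. Column $j$ of the flow depends only on columns $1,\dots,j$. The Jacobian is thus block triangular, and it suffices to treat its $j$-th diagonal block.

Let $V_j$ hold the first $j$ columns of $V$, and put $\Pi_j=I-V_jV_j^\top$. Let $\hat R$ be the Cholesky factor of $V^\top\hat C_yV$. Write $\gamma_x=(\Gamma_x)_{jj}$ and $\gamma_y=(\Gamma_y)_{jj}=\mathbb E\hat R_{jj}^{-1}$.

At $B=V\Lambda\Gamma_x$, the $j$-th Gram–Schmidt residual has length $\lambda_j\gamma_x\hat R_{jj}$. The derivative of the $j$-th normalized column with respect to the $j$-th column of $B$ is the $\hat C_y$-orthogonal projection away from $V_j$, divided by this length:
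$$\frac{\Pi_j-V_j\hat\beta}{\lambda_j\gamma_x\hat R_{jj}},\qquad \hat\beta=(V_j^\top\hat C_yV_j)^{-1}V_j^\top\hat C_y\Pi_j .$$
Its expectation is
$$\frac{\gamma_y}{\lambda_j\gamma_x}(\Pi_j-V_j\beta_y),\qquad \beta_y=\gamma_y^{-1}\,\mathbb E\big[\hat\beta/\hat R_{jj}\big].$$

We bound $\beta_y$. Since $\hat R_{jj}^2\le(V^\top\hat C_yV)_{jj}$, Jensen's inequality gives $\gamma_y\ge1$. For a unit vector $w\perp V_j$, the vector $V_j^\top\hat C_yw$ is a centered sample mean, with second moment at most $Kj/m$. Cauchy–Schwarz and the inverse moment bound give
$$|\beta_yw|\le\mathbb E\big[\|(V^\top\hat C_yV)^{-1}\|^{3/2}\,|V_j^\top\hat C_yw|\big]\le C_K'\sqrt{k/m}=:\beta .$$
So $\|\beta_y\|\le\beta$. The same holds in the other view, with $\gamma_x$ and $\gamma_y$ exchanged.

Multiply the perturbation of $B$ by $\gamma_y/\gamma_x$. This commutes with $\mathcal S=\mathrm{diag}(S_x,S_y)$ and removes the two reciprocal scalar factors. Write the resulting diagonal block as $-\mathcal S\mathcal H_j$.

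Split a perturbation $h$ into its part $h_1$ along the first $j$ singular vectors in both views, and the remainder $h_2$. The formula for the derivative gives
$$h^\top\mathcal H_jh\ \ge\ |h_1|^2+\Big(1-\frac{\lambda_{j+1}}{\lambda_j}\Big)|h_2|^2-\frac{\lambda_1\beta}{\lambda_j}|h_1||h_2| .$$
This form is positive definite if $\lambda_1^2\beta^2<4\lambda_j(\lambda_j-\lambda_{j+1})$, which the hypothesis on $m$ ensures.

If $\mathcal S\mathcal H_jh=\sigma h$ for a nonzero complex vector $h$, then
$$\operatorname{Re}\sigma=\frac{\operatorname{Re}(h^*\mathcal H_jh)}{h^*\mathcal S^{-1}h}>0 .$$
The equilibrium is therefore exponentially stable for every $\mathcal S\succ0$. A small sublevel set of a quadratic Lyapunov function is a trap, and Lemma 2.2 gives convergence of the iterates. ∎
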